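# What the average free energies of closed disordered Ising chains determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed Ising chains with independent random couplings and fields at one fixed temperature, and ask what can be recovered from their average free energies at all lengths. We assume bounded couplings with integrable logarithm of the modulus, and integrable fields. For ferromagnets we prove that these averages determine the spectrum of every sector $D^{(q)}$, $q\ge1$, of the replicated transfer matrix in the zero-replica limit. Among random field models with a constant ferromagnetic coupling, they determine the coupling and the whole distribution of every partition function. They also determine the law of the field up to a global flip, if that law is symmetric or bounded. A similar result holds for $\pm J$ chains in bounded fields. When couplings and fields both take finitely many positive values, the only ambiguity is Kramers–Wannier duality, and it does occur. The proof separates the sectors through the prime denominators of their replica multiplicities.

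## I. Introduction

Disordered Ising chains are usually studied in one direction: the laws of the couplings and fields are given, and the free energy and correlations are computed from them [1–4]. Here we go in the opposite direction. We are given one number for each length, the average free energy of the closed chain at a fixed temperature, and we ask whether the disorder can be identified.

The question is suggested by a formula of Lucibello, Morone and Rizzo [4]. Decomposing the replicated transfer matrix into sectors $D^{(q)}$ and sending the number of replicas to zero, they found

$$
-\beta f^c_\ell=-\beta\ell f_0+\sum_{\lambda\in D^{(1)}}\Delta_\lambda\,\ell\lambda^{\ell-1}+\sum_{q\ge1}\hat d_q\sum_{\lambda\in D^{(q)}}\lambda^\ell , \tag{1}
$$

with $\hat d_1=1$ and $\hat d_q=(-1)^{q+1}\big(\tfrac1q+\tfrac1{q-1}\big)$ for $q\ge2$. The free energy of an open chain involves only the eigenvalues of $D^{(1)}$, whereas Eq. (1) involves every sector. The eigenvalues appear without their sector labels, however, and the weights alternate in sign, so contributions of different sectors could cancel.

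We show that for ferromagnets with bounded couplings, under mild integrability assumptions, no information about these spectra is lost. The reason is arithmetic. Multiplicities of eigenvalues are integers, and a prime $p$ first enters the denominators of the weights at $q=p$. This constrains the sectors of prime index. Since $\sum 1/p$ diverges, a theorem of Müntz type carries the constraints over to sectors of arbitrary real index. At an irrational index they leave no room for a discrepancy between two ensembles. Equation (1) serves only as a guide, and no replica continuation is assumed in the proofs.

Several earlier works are related to ours. The sectors were introduced by Weigt and Monasson [2] and studied further in [3,4]. We use Ruelle's trace formula and standard eigenvalue bounds [5,6]. Pollicott [7] and Jurga and Morris [8] applied these tools to the Lyapunov exponent of positive random matrices, and Section III A adapts their construction.

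The closest inverse problem we know is commutative. Braverman, Mallows and Shepp [9] asked whether the numbers $\mathbb E|X_1+\dots+X_\ell|$ determine the law of the i.i.d. summands, and showed that in general they do not; see also [10]. Our problem at infinite coupling is of this kind, and uniqueness fails there too. Moments of the disorder in quantum magnets have been recovered from much richer data, the dynamical structure factor at high temperatures [11]. Large primes were used with the weights of a trace formula by Doyle and Rossetti [12], to exclude cancellations between closed geodesics. We know of no earlier uniqueness theorem for the free energies of disordered chains.

Section II states the results. Section III derives a sum rule for multiplicities, and Section IV uses it to separate the sectors. Section V recovers the disorder and describes the limits of the results.

## II. Definitions and main results

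The temperature is fixed and positive, and we absorb $\beta$ into the couplings and fields. An *ensemble* is a pair of laws, one for the coupling $J$ and one for the field $h$. Throughout we assume

$$
J\ \text{is bounded},\qquad \mathbb E\,\big|\log|J|\big|<\infty,\qquad \mathbb E|h|<\infty . \tag{2}
$$

The ensemble is *ferromagnetic* if $J>0$. With all $J_i,h_i$ independent, set

$$
M_i(\sigma',\sigma)=e^{J_i\sigma'\sigma+h_i\sigma},\qquad Z_\ell=\operatorname{Tr}M_\ell\cdots M_1,\qquad F_\ell=\mathbb E\log Z_\ell=-\beta f^c_\ell .
$$

Primes refer to a second ensemble. Two ensembles are *equivalent* if $F_\ell=F'_\ell$ for all $\ell\ge1$. We write $h'\overset d=\pm h$ if $h'$ has either the law of $h$ or the law of $-h$. The global flip $h\to-h$ never changes $F_\ell$.

Let $r_\ell\in(-1,1)$ be the second eigenvalue of $M_\ell\cdots M_1$ divided by its Perron eigenvalue. Define

$$
\kappa=\mathbb E\log|2\sinh 2J|,\qquad 
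\chi_s(r)=\begin{cases}r^s-r^{2s},&r>0,\\ -|r|^s,&r<0.\end{cases}
$$

By the spectrum of $D^{(q)}$ we mean the nonzero eigenvalues, with algebraic multiplicities, of

$$
f(v)\mapsto\mathbb E\big[(\partial_v\hat u)^q f(\hat u)\big],\qquad \hat u=\operatorname{artanh}\big(\tanh J\tanh(v+h)\big), \tag{3}
$$

acting on the analytic functions specified in Section III A. This is the transpose of the integral operator of [4].

Our first result identifies exactly the information contained in the free energies.

**Theorem 1.** *For two ensembles satisfying (2), the following are equivalent:*

1. *$F_\ell=F'_\ell$ for all $\ell\ge1$;*
2. *$|F_\ell-F'_\ell|^{1/\ell}\to0$ as $\ell\to\infty$;*
3. *$\kappa=\kappa'$, and $\mathbb E\chi_s(r_\ell)=\mathbb E\chi_s(r'_\ell)$ for all $s\ge0$ and $\ell\ge1$.*

*If one ensemble is ferromagnetic, these conditions force the other to be so, and they are equivalent to each of the following:*

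4. *$\kappa=\kappa'$, and $r_\ell\overset d=r'_\ell$ for all $\ell\ge1$;*
5. *$\kappa=\kappa'$, and the spectra of $D^{(q)}$ coincide for every $q\ge1$.*

The second result passes from these invariants to the disorder.

**Theorem 2.** *Consider two equivalent ensembles satisfying (2).*

*(a) Suppose they are ferromagnetic. Then $J\overset d=J'$ if and only if $|h|\overset d=|h'|$. When these equalities hold, $h'\overset d=\pm h$ in each of two cases: $h$ is symmetric; or $h$ is bounded and $J$ is bounded away from zero.*

*(b) Suppose $|J|$ and $|J'|$ are non-random. Then $J\overset d=J'$. If $h$ and $h'$ are bounded, then $|h|\overset d=|h'|$. If in addition $\mathbb P(J>0)\ne\frac12$, then $h'\overset d=\pm h$.*

The last restriction is necessary, since for symmetric couplings a gauge transformation removes the signs of the fields.

For a constant coupling $J>0$ we have $Z_\ell=(2\sinh2J)^{\ell/2}(r_\ell^{1/2}+r_\ell^{-1/2})$. The two theorems therefore give the following statement for the random field Ising model.

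**Corollary.** *Suppose two chains with constant couplings $J,J'>0$ and integrable fields are equivalent. Then $J=J'$, and $Z_\ell\overset d=Z'_\ell$ for every $\ell$. If $h$ is symmetric or bounded, then $h'\overset d=\pm h$.*

In this model the averages thus fix all sample-to-sample fluctuations of the free energy. In particular, no other integrable field law reproduces the free energies of a centred Gaussian or of a bimodal field.

When both laws are unknown, there is a further ambiguity. If $J,h>0$, define the Kramers–Wannier *dual* ensemble [13] by

$$
\sinh2J^*\,\sinh2h=1,\qquad \sinh 2h^*\,\sinh 2J=1 .
$$

**Theorem 3.** *Consider two ensembles whose couplings and fields take finitely many values, all strictly positive. They are equivalent if and only if they are equal, or they are dual to each other and $\mathbb E\log(\sinh2J\,\sinh2h)=0$.*

For example, take the random field chain with $\sinh2J=1$ and $\sinh2h$ uniform on $\{\frac12,2\}$. It is equivalent to the random bond chain with $\sinh2h=1$ and $\sinh2J$ uniform on $\{\frac12,2\}$.

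## III. Spectral decomposition

We first define sectors of real index. We then express the difference between two ensembles through integer multiplicities, and derive a linear relation among them.

### A. Sectors of real index

Put $t=\tanh J$ and $m=\tanh h$. Choose $\tau<1$ with $|t|\le\tau$ in both ensembles. The matrix $M$ sends $(1+z,1-z)$ to a multiple of $(1+\phi(z),1-\phi(z))$, where

$$
\phi(z)=t\,\frac{z+m}{1+mz}.
$$

This map sends the unit disc into the disc of radius $\tau$. The composition $\phi_\ell\circ\dots\circ\phi_1$ has a real fixed point, given by the Perron vector, and its derivative there is $r_\ell$. For real $z\in(-1,1)$ we have $|\phi'|/(1-\phi^2)\le\tau/(1-z^2)$. Hence

$$
0<|r_\ell|\le\tau^\ell .
$$

Let $\varrho=\sqrt\tau$. We work in the Hardy space of the disc $|z|<\varrho$, with orthonormal basis $e_k=(z/\varrho)^k$, $k\ge0$. For $s\ge0$ and $\epsilon\in\mathbb Z/2\mathbb Z$, define

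$$
L_{s,\epsilon}f=\mathbb E\big[(\operatorname{sgn}J)^\epsilon\,w^s\,f\circ\phi\big],\qquad w(z)=\frac{|t|(1-m^2)}{(1+mz)^2},
$$

with $\log w$ real on the real axis. For an integer $q$, the operator $L_{q,q}$ is (3) in the variable $z=\tanh v$, conjugated by multiplication by $(1-z^2)^q$. This specifies the spectrum of $D^{(q)}$.

On the disc we have $|w|\le A:=(1-\varrho)^{-2}$ and $|\phi|\le\varrho^2$. Thus $\|L_{s,\epsilon}e_k\|\le A^s\varrho^k$, and the same bound holds before averaging. The operator is therefore trace class, and its singular values, numbered from $k=0$, are at most $A^{s+1}\varrho^k$. By Weyl's product inequality, its eigenvalues in order of decreasing modulus satisfy

$$
|\lambda_k|\le A^{s+1}\varrho^{k/2}. \tag{4}
$$

We use the following trace formula ([5]; [6], Eq. (11)). Let $g$ and $\psi$ be holomorphic on a disc and continuous on its closure, with $\psi$ mapping the closure into the disc. Then $f\mapsto g\,f\circ\psi$ has trace $g(z_*)/(1-\psi'(z_*))$ on the Hardy space, where $z_*$ is the fixed point of $\psi$.

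Applying this to each sample and averaging gives

$$
\operatorname{Tr}L_{s,\epsilon}^\ell=\mathbb E\,\frac{(\operatorname{sgn}r_\ell)^\epsilon|r_\ell|^s}{1-r_\ell},\qquad
\mathbb E\big[(\operatorname{sgn}r_\ell)^\epsilon|r_\ell|^s\big]=\operatorname{Tr}L_{s,\epsilon}^\ell-\operatorname{Tr}L_{s+1,\epsilon+1}^\ell . \tag{5}
$$

### B. Comparing two ensembles

Define

$$
S_\ell(s)=2\,\mathbb E\chi_s(r_\ell)-2\,\mathbb E\chi_s(r'_\ell).
$$

This quantity has two representations:

$$
S_\ell(s)=\int x^s\,d\eta_\ell(x)=\sum_{\lambda\ne0}N_s(\lambda)\,\lambda^\ell . \tag{6}
$$

The first follows from the definition of $\chi_s$. Here $\eta_\ell$ is a signed measure on $(0,\tau^\ell]$ of total variation at most $8$.

The second follows from (5), Lidskii's theorem and the identity

$$
2\chi_s(r)=2\operatorname{sgn}(r)|r|^s-|r|^{2s}-\operatorname{sgn}(r)|r|^{2s}. \tag{7}
$$

The number $N_s(\lambda)$ is a fixed integer combination of the multiplicities of $\lambda$ in operators of index $s$, $s+1$, $2s$ and $2s+1$. In particular, *$N_s(\lambda)$ is an integer for every real $s\ge 0$*.

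For $X\ge1$ we have $\sum_k\min(1,X\varrho^{k/2})=O(1+\log X)$. So by (4), for each $c\in(0,1)$ there is a constant $C(c)$ such that

$$
\sum_\lambda|N_s(\lambda)|\,\min\big(1,|\lambda|/c^s\big)\le C(c)\,s\qquad(s\ge1). \tag{8}
$$

The generating function

$$
\sum_{\ell\ge1}S_\ell(s)\zeta^{\ell-1}=\sum_\lambda \frac{N_s(\lambda)\,\lambda}{1-\lambda\zeta}
$$

is meromorphic in $\mathbb C$, with residue $-N_s(\lambda)$ at $1/\lambda$. Computing its radius of convergence gives

$$
\Lambda_s:=\max\{|\lambda|:N_s(\lambda)\ne0\}=\limsup_{\ell\to\infty}|S_\ell(s)|^{1/\ell}\le\tau^s, \tag{9}
$$

where the maximum of the empty set is $0$.

### C. The sum rule

**Lemma 1.** *If $|F_\ell-F'_\ell|^{1/\ell}\to0$, then for every $\lambda\neq0$*

$$
\sum_{j\ge1}\frac{N_j(\lambda)}{j}=0 . \tag{10}
$$

The sum is finite by (9).

*Proof.* If $\rho$ is the Perron eigenvalue, then $Z_\ell=\rho(1+r_\ell)$ and $\rho^2|r_\ell|=\prod_i|2\sinh2J_i|$. Also $\log(1+r)=\sum_{j\ge1}\chi_j(r)/j$ for either sign of $r$. Hence

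$$
2(F_\ell-F'_\ell)=\ell(\kappa-\kappa')-\mathbb E\log|r_\ell|+\mathbb E\log|r'_\ell|+\sum_{j\ge1}\frac{S_\ell(j)}j . \tag{11}
$$

All the expectations are finite by (2). We multiply by $\zeta^{\ell-1}$, sum over $\ell$, and compare residues.

By (2), $\sup_z|\log w|$ is integrable. For $0<s\le1$ we have $|w^s-1|/s\le A|\log w|$. Dominated convergence then shows that $L_{s,0}$ and $L_{s+1,1}$ have right derivatives at $s=0$ in trace norm.

Differentiating (5), we find that $\mathbb E\log|r_\ell|$ is a difference of two terms of the form $\ell\operatorname{Tr}(\dot LL^{\ell-1})$. Such a term has generating function

$$
\frac{d}{d\zeta}\Big[\zeta\operatorname{Tr}\dot L(1-\zeta L)^{-1}\Big].
$$

This is the derivative of a meromorphic function, so all its residues vanish. The same is true for the term $\ell(\kappa-\kappa')$.

The left side of (11) gives an entire function. Fix $\lambda$ and choose $j_0$ with $\tau^{j_0}<|\lambda|$. The terms with $j\ge j_0$ add up to $O(\tau^{j_0\ell})$, so their generating function is holomorphic at $1/\lambda$. The residue of the remaining terms at $1/\lambda$ must vanish, and this is (10). ∎

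## IV. Separating the sectors

We prove that (10) forces $\eta_\ell=0$ for all $\ell$. Suppose otherwise, and put

$$
b=\sup_{\ell:\ \eta_\ell\neq0}\big(\max\operatorname{supp}\eta_\ell\big)^{1/\ell}\in(0,\tau].
$$

Then $|S_\ell(s)|\le8b^{s\ell}$, so $\Lambda_s\le b^s$. We will reach a contradiction in Section IV C.

### A. Moments along a sparse set

The next lemma is a version of the theorem on bounded moments of Mikusiński and Ryll-Nardzewski [14]. We prove it in the form we need.

**Lemma 2.** *Let $\mathcal P$ be a set of positive integers with $\sum_{p\in\mathcal P}1/p=\infty$. Let $\eta$ be a finite signed measure on $(0,1]$, and let $0<c<1$. If $\int x^p\,d\eta=O(c^p)$ for $p\in\mathcal P$, then $\eta$ is carried by $(0,c]$.*

*Proof.* Suppose $d=\max\operatorname{supp}\eta>c$, and put $g(z)=\int(x/d)^z\,d\eta$. There are $C,\delta>0$ such that $|g|\le C$ on $\operatorname{Re}z\ge0$ and $|g(p)|\le Ce^{-\delta p}$ on $\mathcal P$. Choose $\theta\in(0,1)$ with

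$$
4\theta+2\theta\log(3e/\theta)\le\delta/2 .
$$

For large $n$, choose a finite set $\mathcal P_n\subset\mathcal P\cap(n,\infty)$ with $\theta/2\le\sum_{p\in\mathcal P_n}1/p\le\theta$. Put

$$
B(z)=\prod_{p\in\mathcal P_n}\frac{p-z}{p+z},\qquad\text{so that}\qquad \frac1{|B'(p)|}=2p\prod_{p'\ne p}\frac{p'+p}{|p'-p|}.
$$

Each factor with $p'>2p$ is at most $1+4p/p'$, so these factors contribute at most $e^{4\theta p}$. There are $k\le2\theta p$ other factors, and the product of their denominators is at least $k!/2^k$. They contribute at most $(6p)^k/k!\le(3e/\theta)^{2\theta p}$. Thus $1/|B'(p)|\le2p\,e^{\delta p/2}$.

Fix $0<s<n$ and apply the residue theorem to $g(z)/[B(z)(z^2-s^2)]$ in the right half-plane. Since $|B|=1$ on the imaginary axis and at infinity,

$$
|g(s)|\le|B(s)|\Big(C+2s\sum_{p\in\mathcal P_n}\frac{2Cp\,e^{-\delta p/2}}{p^2-s^2}\Big).
$$

Moreover $|B(s)|\le\exp(-2s\sum_{\mathcal P_n}1/p)\le e^{-\theta s}$. Letting $n\to\infty$ gives $|g(s)|\le Ce^{-\theta s}$ for all $s>0$.

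Now consider

$$
f(z)=\int_{x>de^{-\theta}}(xe^\theta/d)^z\,d\eta .
$$

This function is entire of exponential type. It is bounded on $\operatorname{Re}z\le0$, and by the last estimate it is bounded on the positive axis. By the Phragmén–Lindelöf principle it is bounded in the two remaining quadrants, so it is constant. It tends to $0$ as $z\to-\infty$, so it is zero. Uniqueness of the Fourier transform shows that $\eta$ vanishes above $de^{-\theta}$, contradicting the definition of $d$. ∎

A first consequence is

$$
\sup\{\Lambda_s^{1/s}:\ s\ge2\ \text{irrational}\}=b . \tag{12}
$$

Indeed, suppose $\Lambda_s\le c^s$ for all these $s$, with $0<c<b$. Then (8) gives $|S_\ell(s)|\le C(c)\,s\,c^{s\ell}$, and by continuity this holds for all $s\ge2$. Lemma 2 then shows that every $\eta_\ell$ is carried by $(0,c_1^\ell]$, for any $c_1\in(c,b)$. This contradicts the definition of $b$.

### B. Sectors of prime index

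Let $p$ be prime and $|\lambda|>b^{2p}$. Then $N_j(\lambda)=0$ for $j\ge2p$, and (10) becomes

$$
\frac{N_p(\lambda)}p=-\sum_{j<2p,\ j\ne p}\frac{N_j(\lambda)}j .
$$

No denominator on the right is divisible by $p$. Therefore *$p$ divides $N_p(\lambda)$*.

On the other hand, (8) allows a total multiplicity of only $O(p)$ in this region. To use this, fix an integer $K\ge\max(1,C(b^2))$ and put

$$
u_n(s)=S_n(s)/s .
$$

Call a sequence $(v_n)_{n\ge1}$ *short* if $v_n=\sum_{i=1}^k\pm\lambda_i^n$ with $0\le k\le K$, complex numbers $\lambda_i$, and signs independent of $n$. Split the spectral sum (6) at $|\lambda|=b^{2p}$. Divisibility and (8) give, for every prime $p$,

$$
u_n(p)=v_n+\varepsilon_n,\qquad v\ \text{short},\qquad |v_n|\le Kb^{pn},\qquad|\varepsilon_n|\le Kb^{2pn}. \tag{13}
$$

Short sequences satisfy polynomial identities, and these can be carried from the primes to all real indices. Give the variable $v_n$ the weight $n$. For a polynomial $\Phi=\sum_\alpha c_\alpha v^\alpha$, put $\|\Phi\|=\sum_\alpha|c_\alpha|8^{|\alpha|}$, where $|\alpha|$ is the ordinary degree of the monomial.

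**Lemma 3.** *Let $\Phi$ be a polynomial in the variables $v_n$ with $n\ge\ell$. Suppose it is homogeneous of weight $W$ and vanishes on all short sequences. Then for every real $s\ge2$*

$$
|\Phi(u(s))|\le\|\Phi\|\,b^{s(W+\ell/2)} .
$$

*Proof.* Divide the $n$-th entry of (13) by $b^{pn}$. The main term remains short and is bounded by $K$. For $n\ge\ell$ the error becomes at most $Kb^{p\ell}$. By homogeneity,

$$
\Phi(u(p))=O\big(b^{p(W+\ell)}\big)\qquad\text{as }p\to\infty\text{ through the primes.}
$$

Since $1/s=\int_0^1y^{s-1}dy$, the function $u_n(s)$ is the integral of $x^{s-1}$ against the multiplicative convolution of $x\,d\eta_n(x)$ with Lebesgue measure on $(0,1]$. That convolution has total variation at most $8b^n$. Taking further convolutions, we get $\Phi(u(s))=\int x^{s-1}d\eta$ for a signed measure $\eta$ on $(0,1]$ of total variation at most $\|\Phi\|b^W$.

By Euler's theorem, $\sum_p1/(p-1)=\infty$. Lemma 2, with exponents $p-1$, shows that $\eta$ is carried by $(0,b^{W+\ell}]$. Hence $|\Phi(u(s))|\le\|\Phi\|\,b^{sW+(s-1)\ell}$, and $s-1\ge s/2$. ∎

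### C. A sector of irrational index

By (12) and $b<1$, we can fix an irrational $s\ge2$ such that $\Lambda=\Lambda_s$ satisfies

$$
b^{s(W+1/2)}<\Lambda^W\qquad\text{for }1\le W\le3K(K+1). \tag{14}
$$

Let $\Lambda\omega_1,\dots,\Lambda\omega_k$ be the distinct points of modulus $\Lambda$ where $N_s\ne0$, so that $k\ge1$. Put

$$
c_i=N_s(\Lambda\omega_i)/s,\qquad y_n=\sum_{i=1}^kc_i\,\omega_i^n .
$$

Each $c_i$ is irrational. We will show that each $c_i$ is an integer.

By (6), $u_n(s)/\Lambda^n=y_n+o(1)$ as $n\to\infty$. By Dirichlet's approximation theorem there is a sequence of lengths $\ell\to\infty$ along which $\omega_i^\ell\to\omega_i$ for all $i$. Along this sequence, for fixed $n$,

$$
u_{\ell+n}(s)/\Lambda^{\ell+n}\to y_{1+n},\qquad u_{n\ell}(s)/\Lambda^{n\ell}\to y_n . \tag{15}
$$

**Step 1: $k\le K$.** Take a minor of order $K+1$ of the Hankel matrix $(v_{\ell+i+j})_{i,j\ge0}$, with rows and columns chosen independently of $\ell$. It vanishes on short sequences. Its weight is $(K+1)\ell$ plus a constant, and its norm does not depend on $\ell$.

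Apply Lemma 3 and divide by $\Lambda$ raised to this weight. The bound tends to zero by (14). By (15), the corresponding minor of $(y_{1+i+j})$ vanishes. That infinite matrix has rank $k$, because the $\omega_i$ are distinct and the $c_i$ are nonzero. Thus $k\le K$.

**Step 2: the $c_i$ are integers.** Define polynomials $H_n$, homogeneous of weight $n$, by

$$
\exp\sum_{n\ge1}\frac{v_n\zeta^n}n=\sum_{n\ge0}H_n(v)\,\zeta^n .
$$

For short $v$, this series is a ratio of two polynomials of degree at most $K$. The coefficients of the denominator then form a nonzero null vector of the matrix

$$
\big(H_{n-j}(v)\big)_{K<n\le3K,\ 0\le j\le K}. \tag{16}
$$

So each minor $\Psi$ of order $K+1$ of (16) vanishes on short sequences. It is homogeneous of some weight $W\le3K(K+1)$.

If $(v_n)$ is short, so is $(v_{n\ell})_n$. Lemma 3 therefore applies to $\Psi(v_\ell,v_{2\ell},\dots)$, which has weight $W\ell$ and norm $\|\Psi\|$. Dividing by $\Lambda^{W\ell}$ and using (14) and (15), we obtain $\Psi(y)=0$. Thus (16) has a nonzero null vector at $v=y$ as well.

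Put

$$
G(\zeta)=\exp\sum_n \frac{y_n\zeta^n}n=\prod_i(1-\omega_i\zeta)^{-c_i}.
$$

The null vector gives polynomials $P$ and $Q\ne0$, of degree at most $K$, with

$$
QG=P+O(\zeta^{3K+1}).
$$

Here $P\ne0$, since $G(0)=1$. By Step 1, $G'/G=R/D$ with $D=\prod_i(1-\omega_i\zeta)$ of degree at most $K$, and $\deg R\le K-1$. Differentiating the last display and multiplying by $QD$ gives

$$
D\,(Q'P-QP')+RPQ=O(\zeta^{3K}).
$$

The left side is a polynomial of degree at most $3K-1$, so it is zero. Hence $G'/G=P'/P-Q'/Q$, and all residues of $G'/G$ are integers.

Its residue at $1/\omega_i$ is the irrational number $-c_i$. This contradiction proves that $\eta_\ell=0$ for all $\ell$.

### D. Proof of Theorem 1

Condition 1 clearly implies condition 2. Under condition 2, Lemma 1 and the argument above give $\eta_\ell=0$ for all $\ell$. Condition 3 also gives $\eta_\ell=0$, by (6).

When all $\eta_\ell$ vanish, we have

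$$
\mathbb E\log|r_\ell|-\mathbb E\log|r'_\ell|=-\tfrac12\int\log x\,d\eta_\ell=0 .
$$

Then (11) reduces to $2(F_\ell-F_\ell')=\ell(\kappa-\kappa')$. This proves $2\Rightarrow3\Rightarrow1$.

Since $\mathbb E\chi_0(r_1)=-\mathbb P(J<0)$, equivalent ensembles satisfy

$$
\mathbb P(J<0)=\mathbb P(J'<0). \tag{17}
$$

So if one is ferromagnetic, both are. For $0<r<1$ and $s>0$ we have $r^s=\sum_{k\ge0}\chi_{2^ks}(r)$. Condition 3 then gives equality of all moments of $r_\ell$, which is condition 4. The converse is immediate.

Finally, by (5), the moments of $r_\ell$ and the traces $\operatorname{Tr}L_{q,q}^\ell$, $q\ge1$, determine each other. The traces of all powers of a trace class operator determine its nonzero spectrum with multiplicities, and conversely. Hence conditions 4 and 5 are equivalent. ∎

## V. Applications to the recovery of the disorder

Define the dual coupling $a>0$ by $e^{-2a}=\tanh|J|$, and let $\mathsf X,\mathsf Z$ be the Pauli matrices. Then $M/|\det M|^{1/2}$ equals $e^{a\mathsf X}e^{h\mathsf Z}$ if $J>0$, and $\mathsf Xe^{a\mathsf X}e^{h\mathsf Z}$ if $J<0$.

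By Theorem 1, two ferromagnets are equivalent exactly when they share $\kappa$ and, for every $\ell$, the law of

$$
Y_\ell=\operatorname{Tr}\big(e^{a_\ell\mathsf X}e^{h_\ell\mathsf Z}\cdots e^{a_1\mathsf X}e^{h_1\mathsf Z}\big)=r_\ell^{1/2}+r_\ell^{-1/2}.
$$

Sections V A and V B prove Theorem 2, and Section V C proves Theorem 3.

### A. The couplings and the moduli of the fields

In case (a), $Y_1=2\cosh a\cosh h$. So the products $\mathbb E[\cosh^{-n}a]\;\mathbb E[\cosh^{-n}h]$ agree in the two ensembles for all $n\ge1$. Bounded variables are determined by their moments. Therefore the laws of $J$ agree if and only if those of $|h|$ do.

In case (b), $\kappa$ determines $|J|$ and (17) determines the law of the sign, so $J\overset d=J'$. According to the sign of $J$, we have $|r_1|=\psi_\pm(|h|)$, where

$$
\psi_+^{-1/2}-\psi_+^{1/2}=2\sqrt{\cosh^2a\cosh^2h-1},\qquad \psi_-^{-1/2}-\psi_-^{1/2}=2\sinh a\cosh h .
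$$

Both functions are continuous and strictly decreasing, and $\psi_+^2<\psi_+\le\psi_-$.

Let $\xi$ be the difference of the laws of $|h|$ and $|h'|$, and put $p_\pm=\mathbb P(\pm J>0)$. In terms of image measures, $\eta_1=0$ reads

$$
p_+(\psi_+)_*\xi-p_+(\psi_+^2)_*\xi-p_-(\psi_-)_*\xi=0 .
$$

If $p_+=0$, this gives $\xi=0$. Suppose $p_+>0$, the fields are bounded, and $\xi\ne0$. Let $x=\max\operatorname{supp}\xi$. The point $\psi_+(x)^2$ lies in the support of the middle term and strictly below the supports of the other two. This is impossible, so $\xi=0$.

### B. The signs of the fields

We may now assume $J\overset d=J'$ and $|h|\overset d=|h'|$.

**Symmetric fields.** For a ferromagnet,

$$
\tfrac12Y_2=\cosh(a_1+a_2)\cosh h_1\cosh h_2+\cosh(a_1-a_2)\sinh h_1\sinh h_2 .
$$

Expanding the reciprocal as a geometric series gives

$$
\mathbb E\frac2{Y_2}=\sum_{k\ge0}(-1)^k\,\mathbb E\!\left[\frac{\cosh^k(a_1-a_2)}{\cosh^{k+1}(a_1+a_2)}\right]\left(\mathbb E\,\frac{\tanh^kh}{\cosh h}\right)^2 .
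$$

The exchange of sum and expectation is justified, since before averaging the absolute values sum to at most $1/\cosh(|h_1|-|h_2|)\le1$.

The terms with even $k$ agree in the two ensembles. The terms with odd $k$ are nonpositive, and they vanish if $h$ is symmetric. In that case they must all vanish for $h'$ too. So the law of $\tanh h'$, weighted by the positive even function $1/\cosh h'$, has zero odd moments. Hence $h'$ is symmetric, and $h'\overset d=h$.

**Bounded fields.** We treat the remaining cases of (a) and (b) together. In both, $a$ and $h$ are bounded. Let $\pi_{2n}$ denote the $2n$-th symmetric power of a matrix, and put

$$
T_{n,\epsilon}=\mathbb E\Big[(\operatorname{sgn}J)^\epsilon\,\pi_{2n}\big(M/|\det M|^{1/2}\big)\Big].
$$

The symmetric power of a normalized product has eigenvalues $(\operatorname{sgn}r_\ell)^k|r_\ell|^{k-n}$, $0\le k\le2n$. Therefore, for $n\ge1$,

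$$
\operatorname{Tr}T_{n,\epsilon}^\ell-\operatorname{Tr}T_{n-1,\epsilon+1}^\ell=\mathbb E\big[(\operatorname{sgn}r_\ell)^\epsilon\big(|r_\ell|^n+|r_\ell|^{-n}\big)\big]. \tag{18}
$$

By independence, $T_{n,\epsilon}$ is the product of a coupling average and a field average. Each of these is diagonal in a fixed basis, so

$$
\det T_{n,\epsilon}=\prod_{k=0}^{2n}\mathbb E\big[(\operatorname{sgn}J)^{k+\epsilon}e^{2(n-k)a}\big]\;\mathbb E\,e^{2(n-k)h}.
$$

No factor vanishes; in case (b) this uses $\mathbb P(J>0)\neq\frac12$. Put $V(x)=\mathbb Ee^{2xh}\,\mathbb Ee^{-2xh}$. Then $\det T_{n,\epsilon}/\det T_{n-1,\epsilon+1}$ equals $V(n)$ times a nonzero constant that does not involve the field.

Since $\eta_\ell=0$, the sequence $\ell\mapsto2\,\mathbb E[\chi_n(r_\ell)+\chi_{-n}(r_\ell)]$ is the same in both ensembles. By (7) and (18), it is a finite sum $\sum_{\lambda\neq0} N(\lambda)\lambda^\ell$ with integer coefficients. It determines these coefficients, and hence it determines

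$$
\prod_\lambda\lambda^{N(\lambda)}=C_n\,\frac{V(n)^2}{V(2n)^2}.
$$

Here $C_n\ne0$ depends only on $n$ and the law of $J$.

Write $\tilde V$ for the function $V$ of the second ensemble. We have shown that

$$
V(x)\,\tilde V(2x)=\tilde V(x)\,V(2x)
$$

for all positive integers $x$. Each side is the $x$-th moment of a random variable with values in a compact subset of $(0,\infty)$. So these two variables have the same law, and the identity holds for all real $x$. Iterating it gives $(V/\tilde V)(x)=(V/\tilde V)(2^{-k}x)\to1$. Thus $V=\tilde V$ on $\mathbb R$, and by analyticity on $\mathbb C$.

The characteristic functions of $h$ and $h'$ therefore have the same modulus. They have the same real part, because $|h|\overset d=|h'|$. Their imaginary parts are real analytic and have equal squares, so they agree up to one global sign. This completes the proof of Theorem 2. ∎

### C. Kramers–Wannier duality

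Let $\nu$ and $\mu$ be the laws of $a$ and $h$. Duality exchanges them, since $\sinh2a\,\sinh2J=1$. With $U=(\mathsf X+\mathsf Z)/\sqrt2$ we have $U^2=1$ and $U\mathsf ZU=\mathsf X$, so

$$
Y_\ell=\operatorname{Tr}\prod_{i=1}^{2\ell}Ue^{x_i\mathsf Z}, \tag{19}
$$

where the $x_i$ have laws $\nu$ and $\mu$ alternately.

This expression is invariant under a cyclic shift by one place. Hence duality preserves the law of $Y_\ell$. It preserves $\kappa$ exactly when $\mathbb E\log(\sinh2J\sinh2h)=0$. To prove Theorem 3, it remains to show that equivalence forces $(\nu',\mu')$ to be $(\nu,\mu)$ or $(\mu,\nu)$.

By Griffiths' inequality, $\partial_{h_i}\log Y_\ell=\langle\sigma_i\rangle\ge\tanh h_i>0$. By the cyclic symmetry, (19) is strictly increasing in every $x_i>0$.

Call the largest point of the support of a nonzero, finitely supported signed measure its *top*. Place such measures in the $2\ell$ slots of (19) and take the image of their product. By monotonicity, its top is the value of (19) at the tops of the slots. The weight there is the product of their weights.

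**The largest values.** Let $a_+,h_+$ be the tops of $\nu,\mu$. The top of $Y_1$ determines $\gamma>0$ through $\cosh\gamma=\cosh a_+\cosh h_+$. If $Y_1$ is non-random, so are both ensembles. Then $\kappa$ and $\gamma$ determine $a$ and $h$, and we are done.

Otherwise, lower one variable from its top $x_+$ by $\delta>0$, and keep all others at their tops. The value of (19) is

$$
y_\ell(x_+,\delta)=2\cosh\delta\cosh\ell\gamma-2\,\frac{\tanh x_+}{\tanh\gamma}\,\sinh\delta\sinh\ell\gamma . \tag{20}
$$

Indeed, it is a linear combination of $e^{\pm\ell\gamma}$, fixed by its values at $\ell=0$ and $\ell=1$. If two expressions (20) agree at two lengths, they have the same $\delta$ and the same $x_+$.

The second largest value of $Y_\ell$ has the form (20), with finitely many possible parameters in each ensemble. So some pair of such expressions agrees at two lengths, and $\{a_+,h_+\}$ and $\{a'_+,h'_+\}$ share an element. They have the same $\gamma$, so they coincide.

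Exchanging $\nu'$ and $\mu'$ if necessary, we may assume $a_+=a_+'$ and $h_+=h'_+$. Rescale the four measures to have weight $1$ at their tops. The images under (19) still agree, because the top of $Y_1$ has the same probability in both ensembles.

**The case $a_+\ne h_+$.** Write the difference of the two images as a telescoping sum, changing one slot at a time. If $\nu\ne\nu'$, the $\ell$ terms containing $\nu-\nu'$ have a common top $y_\ell(a_+,\delta)$, with a common nonzero weight. If $\mu\ne\mu'$, the other $\ell$ terms likewise have a common top $y_\ell(h_+,\delta')$.

The sum is zero. So if either group is present, both are, and their tops agree for all $\ell$. This would give $a_+=h_+$. Hence $\nu=\nu'$ and $\mu=\mu'$.

**The case $a_+=h_+=x$.** Put $\alpha=(\nu+\mu)/2$ and $\xi=(\nu-\mu)/2$, and note that $\xi$ has no atom at $x$. Let $\mathcal Y[\alpha,\xi]$ be the image under (19) when slot $i$ carries $\alpha+(-1)^i\xi$. It is even in $\xi$, by the cyclic symmetry. With $\xi_\pm=(\xi\pm\xi')/2$, equality of the images reads

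$$
\mathcal Y[\alpha',\xi']-\mathcal Y[\alpha,\xi']=\mathcal Y[\alpha,\xi_++\xi_-]-\mathcal Y[\alpha,\xi_+-\xi_-]. \tag{21}
$$

The left side vanishes if $\alpha=\alpha'$. Otherwise, by telescoping, it is nonzero and has top $y_\ell(x,\delta)$ for a fixed $\delta>0$.

Expand the right side slot by slot. By evenness, only terms of odd degree in both $\xi_+$ and $\xi_-$ remain. If $\xi_+$ or $\xi_-$ is zero, we get $\alpha=\alpha'$ and $\xi'=\pm\xi$, as required.

Suppose instead that $\xi_\pm$ are both nonzero, with tops $x-\delta_\pm$. The matrix $\Gamma=e^{x\mathsf Z/2}Ue^{x\mathsf Z/2}$ is symmetric and not diagonal, with eigenvalues $e^{\gamma/2}$ and $-e^{-\gamma/2}$. In its orthonormal eigenbasis, $\mathsf Z$ has an off-diagonal entry $c\ne0$. A term with exactly one $\xi_+$ and one $\xi_-$, at distance $1\le d\le2\ell-1$, has sign $(-1)^d$ and top

$$
\begin{aligned}
\tilde y(\ell,d)&=\operatorname{Tr}\big(e^{-\delta_+\mathsf Z}\,\Gamma^d\,e^{-\delta_-\mathsf Z}\,\Gamma^{2\ell-d}\big)\\
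&=A_1e^{\ell\gamma}+A_2e^{-\ell\gamma}+2c^2\sinh\delta_+\sinh\delta_-\,(-1)^d\cosh\big((\ell-d)\gamma\big),
\end{aligned} \tag{22}
$$

where $A_1,A_2$ do not depend on $\ell$ or $d$.

For $\ell\ge2$, the maximum over $d$ is attained only at $d=2$ and $d=2\ell-2$, and these terms have weights of the same sign. Terms with more factors $\xi_\pm$ have strictly smaller tops, by monotonicity. So the right side of (21) has top $\tilde y(\ell,2)$ for $\ell\ge2$. For $\ell=1$ its top is $\tilde y(1,1)$.

It follows that $y_\ell(x,\delta)=\tilde y(\ell,2)$ for $\ell\ge2$. Both sides are combinations of $e^{\pm\ell\gamma}$, so this also holds at $\ell=1$, with $\tilde y(1,2)$ defined by the second line of (22). But (21) at $\ell=1$ gives $y_1(x,\delta)=\tilde y(1,1)$, and (22) shows that $\tilde y(1,1)<\tilde y(1,2)$. This contradiction proves Theorem 3. ∎

### D. Where uniqueness fails

**Finitely many lengths.** Fix a constant $J>0$ and any $n$ lengths. The symmetric laws with $|h|\in\{1,\dots,n+2\}$ form a simplex of dimension $n+1$. No continuous map from this simplex to $\mathbb R^n$ is injective. So two of these laws have the same free energies at all the chosen lengths.

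**Open chains.** In zero field, an open chain with $\ell$ bonds has $\mathbb E\log Z=\log2+\ell\,\mathbb E\log2\cosh J$. This retains a single number about the law of $J$. For ferromagnets in zero field, closed chains determine that law completely, by Theorem 2(a).

**Zero temperature.** Let $J>0$ be constant and let $h$ be symmetric with $|h|>2J$. In the ground state every spin follows its field. The average ground state energies then depend on the field only through $\mathbb E|h|$.

**Infinite coupling.** Let $h$ be symmetric with characteristic function $\varphi$. For constant $J\to\infty$,

$$
F_\ell-\ell J-\log2\ \to\ \mathbb E\log\cosh\sum_{i=1}^\ell h_i=\int_0^\infty\frac{1-\varphi(k)^\ell}{k\sinh(\pi k/2)}\,dk .
$$

As in [9], these numbers depend only on the distribution of $\varphi$ under a fixed measure, here $dk/(k\sinh(\pi k/2))$.

Take the probability density $f\propto(\sin(x/4)/x)^4$. The density $f*f$ has a finite first moment and is at least a constant times $(1+|x|)^{-4}$. Its characteristic function $\varphi_0$ vanishes outside $[-1,1]$. Choose two different smooth, even, compactly supported functions $\psi_1,\psi_2$ on $|k|>1$ that are equimeasurable for the measure above. For small $\varepsilon$, the functions $\varphi_0+\varepsilon\psi_1$ and $\varphi_0+\varepsilon\psi_2$ are characteristic functions of two different symmetric integrable laws.

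These two laws have the same limiting free energies at every length. By the Corollary, every finite coupling $J>0$ distinguishes them.

## VI. Conclusions

Under assumption (2), we have identified the information carried by the average free energies of closed chains at one temperature. For ferromagnets it consists of $\kappa$ and the spectra of the sectors $D^{(q)}$, $q\ge1$. In the classes covered by Theorems 2 and 3 it identifies the disorder, up to a spin flip, a gauge transformation or duality. The argument uses the fractional weights of the sectors, which are visible in Eq. (1) and absent for open chains.

Three cases are not settled here. For unbounded couplings the constant $b$ of Section IV may equal $1$, and the argument breaks down. For the random field model with a field that is both unbounded and asymmetric, we recover the laws of $|h|$ and of all $Z_\ell$, but we have not shown that they fix $h$ up to a flip. When both laws are unknown, we have not classified equivalent pairs beyond Theorems 2(b) and 3. Finally, our results are uniqueness statements. It would be useful to know how accurately the disorder can be reconstructed from finitely many lengths.
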